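\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\wh}{\widehat}
\newcommand{\LOE}{\textsf{LOE}}
\newcommand{\LRF}{\textsf{LRF}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}

\title{Dimension-Free Landmark Ordinal Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Landmark Ordinal Embedding (Ghosh, Chen and Yue, 2019) only makes triplet comparisons anchored at one of $\ell$ landmarks. Its analysis needs more landmarks than dimensions, well-conditioned landmarks, and a known noise law that turns comparisons into distances. We ask what the $\ell$ landmark rankings reveal about the rankings of all other items when none of this is assumed. Each misordered triplet is charged the relative gap between its two distances. For every finite Euclidean configuration, the rankings of $\ell$ random landmarks yield an embedding with average error $\widetilde O(\ell^{-1/2})$, independently of the dimension, the number of items and the aspect ratio. This is optimal up to logarithms, even against methods that choose landmarks adaptively and observe exact distances. In each fixed dimension $d\ge2$ the optimal rate is $\widetilde\Theta(1/\ell)$, and the same estimator attains it. The main step uses the symmetry of distances to calibrate all the rankings with polylogarithmically many bits per landmark. The optimal estimator uses exhaustive search. We also give a fast triplet predictor with dimension-free error $\widetilde O(\ell^{-1/4})$.
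\end{abstract}

\section{Introduction}

Ordinal embedding represents items as points, using answers to questions of the form ``is $j$ or $k$ closer to $i$?'' The three items do not play the same role. The \emph{anchor} $i$ is the point of view, such as the query in a search log, and a dataset may contain many items but few anchors.

Landmark Ordinal Embedding (\LOE) of Ghosh, Chen and Yue \cite{gcy} uses very few. It picks $\ell$ random landmarks and makes them the only anchors. Under the Bradley--Terry--Luce model, the answers determine each landmark's column of squared distances up to a shift. Symmetry and low rank then determine the shifts, and $\ell=d+3$ landmarks locate every point of $\R^d$.

This argument is cardinal: it reads distances off the noise. It also needs $\ell>d$ and a well-conditioned landmark set. Suppose instead that each landmark only sorts the items by distance, and that the configuration is arbitrary. Its dimension may exceed $\ell$, and it may contain clusters at many scales. The coordinates can then no longer be recovered, but a basic question remains.
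\begin{quote}
\emph{How many items must reveal their rankings before we can predict everyone else's?}
\end{quote}

\paragraph{Our contribution.}
We answer this question up to logarithmic factors, for the triplet error weighted by the relative margin. The minimax errors are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Configurations & Upper bound (Theorem~\ref{thm:main}) & Lower bound (Theorem~\ref{thm:lower})\\
\hline
all dimensions & $O(\ell^{-1/2}\log^4\ell)$ & $\Omega(\ell^{-1/2})$, even with exact distances\\
dimension $d\ge2$ & $O(d^2\ell^{-1}\log^3\ell)$ & $\Omega(\ell^{-1})$\\
\hline
\end{tabular}
\end{center}
All constants are absolute. The upper bounds use random landmarks, while the lower bounds allow adaptive ones. Thus the number of landmarks need not grow with the dimension. Moreover, in the worst case over dimensions, a landmark's ranking is worth as much as its column of exact distances. Some weighting is unavoidable: making the unweighted error small takes $\Omega(n)$ landmarks for $n$ items, already in the plane.

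The proof rests on an ordinal counterpart of the shift recovery in \LOE. Each column is now known only up to a monotone function. We show that symmetry lets these functions be described jointly much more cheaply than one at a time.

\section{Related Work}

\paragraph{Landmarks with distances}
Landmark MDS \cite{lmds} reconstructs a configuration from its distances to landmarks that span it. Kleinberg, Slivkins and Wexler \cite{ksw} estimate most distances of a doubling metric from the distances to random beacons, whose number is exponential in the doubling dimension. Dimension-free approximation of a kernel matrix from sampled columns is the subject of the Nystr\"om method \cite{bach,am}. Step~2 of our Lemma~\ref{lem:span} is a noise-tolerant version of the ridge argument used there. All of these methods observe numerical values.

\paragraph{Landmarks with comparisons}
The closest work is \cite{gcy}. Jamieson and Nowak \cite{jn} and Arias-Castro \cite{ac} study the opposite design, in which every item is an anchor and ranks the landmarks. The guarantees in \cite{ac} require the landmarks to fill a domain. The rate obtained there is their covering radius, which is at least of order $\ell^{-1/d}$. Anderton and Aslam \cite{aa} embed a subset first and then place each remaining item using $O(d)$ anchors. These results concern coordinates. The kernel $k_2$ of Kleindessner and von Luxburg \cite{kl17} can use landmarks as its only anchors, and is evaluated empirically. We know of no earlier guarantee for landmark-anchored rankings that holds for arbitrary configurations, or with fewer landmarks than dimensions.

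\paragraph{Ordinal embedding}
Noiseless comparisons determine a configuration in the limit when the points fill a domain \cite{kl14,ac,abk}. Ellenberg and Jain \cite{ej} explain why recovering coordinates needs such a condition. Their lower bound uses sets without arithmetic progressions, and our planar construction borrows that idea. Prediction bounds for triplets were proved by Jain, Jamieson and Nowak \cite{jjn} and by Alon et al.\ \cite{alon}. The latter show that $\widetilde O(n/\alpha^2)$ samples suffice in any dimension when the triplets are separated by a factor $1+\alpha$. In both papers the training and test triplets have the same distribution. In our problem almost every test anchor is absent from the training anchors.

\section{Problem Statement}

Let $X=(x_1,\dots,x_n)$ be arbitrary points of $\R^d$, not necessarily distinct, and put $\rho(i,j)=\|x_i-x_j\|$. Any upper bound on the dimension may serve as $d$, including $d=n$. The \emph{label} and the \emph{margin} of the triplet with anchor $i$ and alternatives $j,k$ are
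\[
y_{jk}(i)=\sign\bigl(\rho(i,k)-\rho(i,j)\bigr),\qquad
\gamma_{jk}(i)=1-\frac{\min\{\rho(i,j),\rho(i,k)\}}{\max\{\rho(i,j),\rho(i,k)\}}.
\]
Both are $0$ for a tie. Querying a landmark $a$ reveals its \emph{ranking}, that is, $y_{jk}(a)$ for all $j,k$. This costs $O(n\log n)$ noiseless comparisons.

Let $\mu$ be the uniform distribution on $[n]$. The error of predicted labels $\wh y$ is
\begin{equation}\label{eq:err}
\err(\wh y)=\E_{i,j,k\sim\mu}\bigl[\gamma_{jk}(i)\,\one\{\wh y_{jk}(i)\ne y_{jk}(i)\}\bigr],
\end{equation}
where $i,j,k$ are independent. For a configuration $\wh X$ we write $\err(\wh X)$ for the error of its labels. The margin is relative, so a mistake inside a tight cluster counts as much as one at the largest scale.

\begin{problem}[Embedding from landmark rankings]\label{prob}
Given $d$ and a budget of $\ell$ landmark queries, output $\wh X\in(\R^d)^n$ such that $\E\err(\wh X)$ is small for every $X$.
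\end{problem}

\section{Landmark Rank Fitting}

Our estimator for Problem~\ref{prob} is Landmark Rank Fitting (\LRF), given in Algorithm~\ref{alg}. Its first stage uses some of the landmarks to build classes of test functions on the items. Its second stage uses the other landmarks as labeled examples, and looks for an embedding whose labels have the right correlation with every test. The second stage is a minimum-distance estimator in the manner of Yatracos \cite{yat}, and its criterion is a form of multiaccuracy \cite{hkrr}. The new ingredient is the choice of tests.

\subsection{Preliminaries}

\paragraph{Notation}
The letters $c,C$ denote positive absolute constants that may change between occurrences. A \emph{dyadic} number is an integer power of two. Assume $\ell\ge8$, let $m$ be the largest dyadic number with $4m\le\ell$, and put $L=\log_2m$. For $f:[n]\to\R$ we write $\mu(f)$ for its mean and $\|f\|_\mu^2=\mu(f^2)$. We use the Gaussian kernels
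\[
K_r(i,j)=\exp\bigl(-\rho(i,j)^2/r^2\bigr)=\langle\phi_r(i),\phi_r(j)\rangle .
\]
Unit vectors $\phi_r(i)$ with this property exist because $K_r$ is positive semidefinite.

\paragraph{Balls}
A \emph{ball of $a$} is a set $\{i:\rho(a,i)<t\}$ with $t\in[0,\infty]$. Closed balls are included, since there are finitely many items. The ranking of $a$ determines all of its balls, but not their radii. Let $B(a,b)=\{i:\rho(a,i)\le\rho(a,b)\}$.

\paragraph{Size of a class}
A class of functions on $[n]$ has \emph{size at most $s$} if it has at most $e^s$ different restrictions to any set of at most $2m$ items. The balls of one landmark have at most $2m+1$ such restrictions. So each choice of a landmark and one of its balls adds $O(L)$ to the size of a class.

\begin{algorithm}[t]
\caption{Landmark Rank Fitting (\LRF)}\label{alg}
\begin{algorithmic}[1]
\State Draw $u_t,a_t,b_t,v_t$ for $t\in[m]$ independently from $\mu$, and query their rankings
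\State From the rankings of the $u_t,a_t,b_t$, form the test classes of Section~\ref{sec:tests} \Comment{first stage}
\State From the rankings of the $v_t$, form the discrepancies $\Delta_{jk}$ in \eqref{eq:delta} \Comment{second stage}
\State Output $\wh X\in(\R^d)^n$ whose labels $\wh y$ minimize $\sum_{j,k}\Delta_{jk}(\wh y_{jk})^2$
\end{algorithmic}
\end{algorithm}

\subsection{Calibrating the Landmark Columns}\label{sec:cal}

\paragraph{Two strategies that fall short}
One might output any configuration that agrees with the observed rankings. This fails in high dimension. Take distinct points and append to each a vector of length $R$, with each landmark's vector orthogonal to all the others. Every squared distance from a landmark to another item grows by $2R^2$, so the observed rankings are unchanged. For large $R$, the appended vectors dictate the remaining triplets.

One might instead enumerate the monotone functions that turn ranks into kernel values. With exact values, $p$ columns approximate a typical further column to accuracy $p^{-1/2}$. Describing a monotone function to that accuracy takes about $\sqrt p$ thresholds, for a total of $p^{3/2}$. For the optimal rate we can only afford about $p$.

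\paragraph{Using symmetry}
Fix a radius. One ball of a landmark $b$ says which landmarks $a$ lie within that radius of $b$. It therefore says, for all $a$ at once, whether the radius falls before or after $b$ in the ranking of $a$. We use this as follows.

Let $p\ge1$ be dyadic, and take any landmarks $a_1,\dots,a_p$ and $b_1,\dots,b_p$. A \emph{code} consists of a ball $V_{q,t,\kappa}$ of $b_\kappa$ for each dyadic $q\in[1,p]$, each $t\in[p/q]$ and each $\kappa\in[q]$. A code assigns to an item $a$ the sets and the function
\begin{equation}\label{eq:g}
U_{q,t}^{q'}(a)=\bigcup_{\kappa\le q':\ a\in V_{q,t,\kappa}}B(a,b_\kappa),
\qquad
g_a=\sum_q\frac qp\sum_{t=1}^{p/q}\one_{U_{q,t}^{q}(a)\setminus U_{q,t}^{q/2}(a)} ,
\end{equation}
where $U^{1/2}_{1,t}(a)=\emptyset$. Note that $0\le g_a\le1+\log_2p$.

Let $\cG$ be the set of tuples $(g_{a_1},\dots,g_{a_p})$ produced by all codes. It is determined by the rankings of the $2p$ landmarks. A code has $p(1+\log_2p)$ balls, and each matters only through which of $a_1,\dots,a_p$ it contains. Hence
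\begin{equation}\label{eq:count}
|\cG|\le(p+1)^{p(1+\log_2p)} .
\end{equation}

\subsection{The Tests}\label{sec:tests}

\paragraph{Tests for arbitrary dimension}
For dyadic $N\in[1,m]$, let $\cF_N$ consist of the functions $f:[n]\to[0,1]$ of the following two types.
\begin{enumerate}
\item[(i)] The average of the indicators of $N$ balls of one of $u_1,\dots,u_N$.
\item[(ii)] For each $t\le N$, choose balls $I_t,O_t$ of $u_t$ and a value $\beta_t\in\{0,\frac1m,\dots,1\}$. Choose subsequences of $a_1,\dots,a_N$ and of $b_1,\dots,b_N$ with a common length $p$ that is dyadic or zero. Choose $(g_1,\dots,g_p)$ in the corresponding $\cG$, and $c_1,\dots,c_p\in[-2,2]\cap m^{-2}\mathbb Z$. Set
\[
f(i)=\begin{cases}
\beta_t&\text{if $t$ is the first index with $i\in I_t$,}\\
\sum_sc_sg_s(i)\text{ clipped to }[0,1]&\text{if }i\in\bigcup_tO_t\setminus\bigcup_tI_t,\\
0&\text{otherwise.}
\end{cases}
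\]
\end{enumerate}
Put $\cF_{1/2}=\{0\}$ and $\cH_N=\{f-f':f\in\cF_N,\ f'\in\cF_{N/2}\}$. The balls, values, subsequences and coefficients contribute $O(NL)$ to the size. By \eqref{eq:count}, the tuple contributes $O(NL^2)$. So $\cH_N$ has size at most $s(\cH_N):=C_1NL^2$, where $C_1$ is a large absolute constant.

\paragraph{Tests for low dimension}
Let $d'=2d+4$. For dyadic $\eta\in[1/m,1]$, let $\cS_\eta$ consist of the indicators of the sets
\begin{equation}\label{eq:S}
\Bigl\{i\in O:\ \sum_{t=1}^T\sigma_t\one\{i\notin B_t\}>\beta\Bigr\},\qquad T=1800\,d'^2/\eta .
\end{equation}
Here $O$ and the $B_t$ are balls of landmarks among $a_1,\dots,a_m$, while $\sigma_t\in\{0,\pm1\}$ and $\beta\in\{-1,d'\}$. Every ball of these landmarks is such a set. The class has size at most $s(\cS_\eta):=C_1d^2L/\eta$.

The $2L+2$ classes $\cH_N$ and $\cS_\eta$ are the \emph{test classes}.

\subsection{Fitting the Embedding}

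Let $\nu$ be the empirical distribution of $v_1,\dots,v_m$. For $z:[n]\to\{-1,0,1\}$ and $\omega\in\{+,-\}$, write $z^\omega=\one\{z\ne\omega\}$, identifying $\pm$ with $\pm1$. Define
\begin{equation}\label{eq:delta}
\Delta_{jk}(z)=\max_{\cH}\ \max_{h\in\cH}\ \max_{\omega}\
\frac{|\mu(hz^\omega)-\nu(hy_{jk}^\omega)|}{\sqrt{s(\cH)\,[\mu(h^2z^\omega)+\nu(h^2y_{jk}^\omega)]}},
\end{equation}
where $\cH$ ranges over the test classes and $0/0=0$. The true labels enter only through $\nu$, so $\Delta_{jk}$ is determined by the data. The minimum in Algorithm~\ref{alg} is attained, because there are finitely many label patterns.

\section{Theoretical Analysis}

\subsection{Landmark Complexity}

The key lemma says that $\cF_N$, whose size is nearly linear in $N$, approximates the kernel column of a typical item at all scales simultaneously.

\begin{lemma}\label{lem:key}
Let $\alpha_N(j)=\sup_{r\text{ dyadic}}\min_{f\in\cF_N}\|K_r(j,\cdot)-f\|_\mu$. For every configuration and every dyadic $N\in[1,m]$,
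\[
\E\,\alpha_N(j)^2\le CL^2/N,
\]
where the expectation is over the first-stage landmarks and an independent $j\sim\mu$.
\end{lemma}

Chaining over $N$ turns this into the first bound below. The tests $\cS_\eta$ give the second. The proofs are in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
For all $n$, $d$, $\ell\ge8$ and all $X\in(\R^d)^n$, the output of \LRF\ satisfies
\[
\E\err(\wh X)\le C\min\Bigl\{\frac{\log^4\ell}{\sqrt\ell},\ \frac{d^2\log^3\ell}{\ell}\Bigr\}.
\]
\end{theorem}

Suppose we want at most an $\epsilon$ fraction of all triplets, in expectation, to be misordered with margin at least $\gamma$. By Markov's inequality, $\widetilde O(1/(\gamma\epsilon)^2)$ landmarks suffice in any dimension, and $\widetilde O(d^2/(\gamma\epsilon))$ suffice in dimension $d$.

The first bound extends to every finite metric $\rho$ for which $\sqrt\rho$ is Euclidean. This includes tree metrics and subsets of $L_p$ for $1\le p\le2$ \cite{sch}. Indeed, $\rho$ and $\sqrt\rho$ have the same rankings, and $1-t\le2(1-\sqrt t)$ for $t\in[0,1]$. So we may apply the theorem to $\sqrt\rho$ with $d=n$.

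\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
Consider any randomized method that adaptively queries at most $\ell\ge1$ landmarks and outputs labels $\wh y$, which need not come from an embedding.
\begin{enumerate}
\item[(a)] If $n,d\ge C\ell$, then $\E\err(\wh y)\ge c/\sqrt\ell$ for some $X\in(\R^d)^n$. This holds even if each query reveals the exact distances from the landmark to all items.
\item[(b)] If $n\ge6\ell$, then for some $X\in(\R^2)^n$ the method misorders, in expectation, at least $cn^3$ triplets of margin at least $c/\ell$. In particular, $\E\err(\wh y)\ge c^2/\ell$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (b) shows that the unweighted error stays bounded away from zero even when a sixth of the items are landmarks. It also separates rankings from distances in fixed dimension, where exact distances to $d+1$ well-chosen landmarks give zero error.

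Theorem~\ref{thm:main} cannot extend to all metrics. Independent uniform distances in $\{1,2\}$ form a metric in which the landmarks say nothing about the distances between the other items.

\subsection{Computational Complexity}\label{sec:fast}

\LRF\ makes $O(\ell n\log n)$ comparisons, but its last step is an exhaustive search. We do not know how to attain its rate in polynomial time. A slower dimension-free rate is available cheaply if predicted labels suffice.

Query $a_1,\dots,a_m,v_1,\dots,v_m$ and store the ranks of each item. To predict $y_{jk}(i)$, draw $w_1,\dots,w_m$ independently from $\mu$, and overwrite $w_{t^*}$ by $i$ for a uniform $t^*\in[m]$. Using a deterministic solver that is not told $t^*$, find $\pi\in[-1,1]^m$ minimizing
\begin{equation}\label{eq:lp}
\max_{S}\Bigl|\frac1m\sum_t\pi_t\one_S(w_t)-\nu(y_{jk}\one_S)\Bigr|,
\end{equation}
where $S$ ranges over the balls of $a_1,\dots,a_m$. Output $+1$ with probability $(1+\pi_{t^*})/2$, and $-1$ otherwise. Only the restrictions of the balls to the $w_t$ and $v_t$ matter, so this is a linear program with $O(m^2)$ constraints.

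\begin{theorem}\label{thm:fast}
This predictor uses $O(\ell n\log n)$ preprocessing operations and $\mathrm{poly}(\ell)$ operations per triplet. For every Euclidean configuration it satisfies $\E\err(\wh y)\le C\ell^{-1/4}\log^{5/4}\ell$.
\end{theorem}

The error bound is proved in Appendix~\ref{app:fast}.

\section{Conclusion}

The landmark design of \LOE\ remains informative without a noise model, a dimension bound or any condition on the points. With $\ell$ landmark rankings, the minimax margin-weighted error is $\widetilde\Theta(\ell^{-1/2})$ over all dimensions and $\widetilde\Theta(1/\ell)$ in each fixed dimension $d\ge2$. We have not determined the logarithmic factors or the exact dependence on $d$ between these regimes. It is also open whether a polynomial-time method attains the rate $\ell^{-1/2}$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use twice the elementary bound
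\begin{equation}\label{eq:binom}
\E\frac1{Z+1}\le\frac1{N\theta}\qquad\text{for }Z\sim\mathrm{Bin}(N,\theta).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:key}}

We first treat a single scale. For a nonempty $A\subseteq[n]$, let $\|f\|_A^2$ be the mean of $f^2$ over $A$.

\begin{lemma}\label{lem:span}
Fix $A$, a scale $r>0$ and a dyadic $p\ge1$. Let $j,a_1,\dots,a_p,b_1,\dots,b_p$ be independent and uniform on $A$, and let $\cG$ be as in Section~\ref{sec:cal}. Then
\[
\E\min_{g\in\cG,\ c\in[-2,2]^p}\Bigl\|K_r(j,\cdot)-\sum_{s=1}^pc_sg_s\Bigr\|_A^2\le\frac{C\log(2p)}p .
\]
\end{lemma}

\begin{proof}
Write $K=K_r$ and $\phi=\phi_r$.

\emph{Step 1: a random code calibrates every column.} We apply Maurey's sampling method at each level of a chain, as is done for convex hulls in \cite{ckp}. Draw independent uniform $\tau_{q,t}\in[0,1]$ and use the code
\[
V_{q,t,\kappa}=\{i:K(b_\kappa,i)>\tau_{q,t}\}.
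\]
Formula \eqref{eq:g} defines $g_a$ for every item $a$, whether or not its ranking is observed. Fix $a$, and put
\[
B_\tau=\{i:K(a,i)>\tau\},\qquad B_\tau^q=\bigcup_{\kappa\le q:\ b_\kappa\in B_\tau}B(a,b_\kappa).
\]
Then $\emptyset=B_\tau^{1/2}\subseteq B_\tau^1\subseteq B_\tau^2\subseteq\dots\subseteq B_\tau$. Since $K$ is symmetric, $U_{q,t}^{q'}(a)=B^{q'}_{\tau_{q,t}}$.

Let $i$ be independent and uniform on $A$, and let $q\ge1$. If $i\in B_\tau\setminus B_\tau^q$, then $i$ is strictly farthest from $a$ among those of $i,b_1,\dots,b_q$ that lie in $B_\tau$. By exchangeability,
\[
\Pr(i\in B_\tau\setminus B_\tau^q)\le\frac1{q+1},\qquad\text{and hence}\qquad
\Pr(i\in B_\tau^q\setminus B_\tau^{q/2})\le\frac2q .
\]

Condition on $i$ and the $b_\kappa$. The mean of $g_a(i)$ telescopes to $\int_0^1\one\{i\in B_\tau^p\}\,d\tau$, whereas $K(a,i)=\int_0^1\one\{i\in B_\tau\}\,d\tau$. The difference lies in $[0,1]$ and has expectation at most $1/p$, so the expected squared bias is at most $1/p$. The summands in \eqref{eq:g} are conditionally independent, so the expected conditional variance is at most $\sum_q(p/q)(q/p)^2(2/q)$. Therefore, for every $a$,
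\begin{equation}\label{eq:cal}
\E\|g_a-K(a,\cdot)\|_A^2\le\epsilon_p:=\frac{3+2\log_2p}p .
\end{equation}

\emph{Step 2: a new column is close to the span of the others.} Put $a_0=j$. Let $\Phi$ be the matrix with rows $\phi(a_0),\dots,\phi(a_p)$, and let $M=(\Phi\Phi^\top+I)^{-1}$. Then
\[
\|M\|_{\rm op}\le1,\qquad\|M\Phi\|_{\rm op}\le\tfrac12,\qquad M_{ss}\ge1/(M^{-1})_{ss}=\tfrac12 .
\]
Let $\mathbf g(i)=(g_{a_s}(i))_{s=0}^p$. The vector $\Phi\phi(i)$ has entries $K(a_s,i)$, and
\[
\|M\mathbf g(i)\|^2\le2\|M\Phi\phi(i)\|^2+2\|\mathbf g(i)-\Phi\phi(i)\|^2\le\tfrac12+2\sum_{s=0}^p\bigl(g_{a_s}(i)-K(a_s,i)\bigr)^2 .
\]
Average over $i\in A$ and take expectations. The $a_s$ are exchangeable and independent of the code, so the $p+1$ coordinates on the left contribute equally. By \eqref{eq:cal},
\[
\E\|(M\mathbf g)_0\|_A^2\le\frac1{2(p+1)}+2\epsilon_p .
\]
Take $c_s=-M_{0s}/M_{00}\in[-2,2]$. Then
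\[
K(j,\cdot)-\sum_{s\ge1}c_sg_{a_s}=\bigl(K(j,\cdot)-g_j\bigr)+(M\mathbf g)_0/M_{00}.
\]
Both terms have expected squared norm $O(\epsilon_p)$, and $(g_{a_1},\dots,g_{a_p})\in\cG$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $\lambda(i)=\min_{t\le N}\rho(i,u_t)$. At scale $r$, call $i$ \emph{near} if $\lambda(i)<r/m$, \emph{far} if $\lambda(i)\ge mr$, and \emph{active} otherwise. Let $A_r$ be the set of active items. An item is active at no more than $2L$ dyadic scales, so
\begin{equation}\label{eq:active}
\sum_r\mu(A_r)\le2L .
\end{equation}
Let $W(j)=\mu\{i:\rho(i,j)<\max(\lambda(i),\lambda(j))\}$. The event $\rho(i,j)<\lambda(j)$ says that $i$ is strictly nearest to $j$ among $i,u_1,\dots,u_N$, and likewise with $i$ and $j$ exchanged. Hence $\E W(j)\le2/(N+1)$. If $i$ or $j$ is far, then
\begin{equation}\label{eq:far}
K_r(i,j)^2\le\one\{\rho(i,j)<\max(\lambda(i),\lambda(j))\}+e^{-m^2}.
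\end{equation}
Also, $\exp(-\rho^2/r^2)$ is $(1/r)$-Lipschitz in $\rho$. We now approximate $K_r(j,\cdot)$ in three cases.

If $j$ is far, take $f=0$. By \eqref{eq:far}, the squared error is at most $W(j)+e^{-m^2}$.

If $j$ is near, choose $u\in\{u_1,\dots,u_N\}$ with $\rho(j,u)<r/m$. Take $f=\frac1N\sum_{t=1}^N\one\{K_r(u,\cdot)>t/N\}$, which is of type (i). The pointwise error is at most $1/m+1/N$.

If $j$ is active, take $f$ of type (ii). Let $I_t$ and $O_t$ be the balls of $u_t$ with radii $r/m$ and $mr$, and let $\beta_t$ be within $1/m$ of $K_r(j,u_t)$. The pointwise error on near items is at most $2/m$. Far items contribute at most $W(j)+e^{-m^2}$ to the squared error.

It remains to specify $f$ on $A_r$. Suppose that $N_a$ of $a_1,\dots,a_N$ and $N_b$ of $b_1,\dots,b_N$ lie in $A_r$. Let $p$ be the largest dyadic integer with $p\le\min(N_a,N_b)$, or $0$ if there is none. Use the first $p$ members of each sequence that lie in $A_r$. Let $Q_r(j)$ be the minimum in Lemma~\ref{lem:span} for these landmarks and $A=A_r$, with $Q_r(j)=1$ if $p=0$. Rounding the optimal coefficients changes the linear combination by at most $(1+L)/m$. Clipping does not increase the error. So active items contribute at most $2\mu(A_r)Q_r(j)+C/m$.

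The three cases together give
\begin{equation}\label{eq:alpha}
\alpha_N(j)^2\le W(j)+\frac CN+2\sum_r\one\{j\in A_r\}\,\mu(A_r)\,Q_r(j).
\end{equation}
Condition on the $u_t$, and fix $r$ with $A_r\ne\emptyset$. Given $j\in A_r$, and given which $a_t$ and $b_t$ lie in $A_r$, the selected landmarks and $j$ are independent and uniform on $A_r$. By Lemma~\ref{lem:span}, the conditional mean of $Q_r(j)$ is at most $CL/(p+1)$. Moreover, by \eqref{eq:binom},
\[
\E\frac1{p+1}\le\E\Bigl[\frac2{N_a+1}+\frac2{N_b+1}\Bigr]\le\frac4{N\mu(A_r)} .
\]
So the $r$th summand in \eqref{eq:alpha} has mean at most $CL\mu(A_r)/N$. Summing with \eqref{eq:active} proves the lemma.
\end{proof}

\subsection{The Fitted Labels Pass the Tests}

From now on $j,k\sim\mu$ are independent of each other and of the landmarks, and expectations include them. We drop the subscript $jk$ from $y$, $\wh y$ and $\gamma$, and write $\Delta=\Delta_{jk}(y)$ and $\wh\Delta=\Delta_{jk}(\wh y)$.

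\begin{lemma}\label{lem:fit}
We have $\E\wh\Delta^2\le\E\Delta^2\le C/m$. For every test class $\cH$ and every $h\in\cH$,
\begin{equation}\label{eq:corr}
|\mu(h(y-\wh y))|\le2(\Delta+\wh\Delta)\sqrt{s(\cH)\,[\mu(h^2)+\nu(h^2)]}.
\end{equation}
If $\one_S\in\cH$ and $y$ equals a constant $\omega=\pm1$ on $S$, then
\begin{equation}\label{eq:pure}
\mu(S\cap\{\wh y\ne y\})\le s(\cH)\,\wh\Delta^2 .
\end{equation}
\end{lemma}

\begin{proof}
The inequality $\E\wh\Delta^2\le\E\Delta^2$ holds because $X$ is a candidate in Algorithm~\ref{alg}.

To bound $\E\Delta^2$, condition on $j$, $k$ and the first stage. Let $\nu'$ be the empirical distribution of an independent sample $v_1',\dots,v_m'$ from $\mu$. With $f$ ranging over the functions $hy^\omega$ for $h\in\cH$, put
\[
Z=\max_{\cH}\max_f\frac{|\nu'(f)-\nu(f)|}{\sqrt{s(\cH)[\nu'(f^2)+\nu(f^2)]}} .
\]
Swap each $v_t$ with $v_t'$ independently with probability $1/2$. This preserves the joint law and the denominators. We have $\sum_t(f(v_t')-f(v_t))^2\le2m[\nu'(f^2)+\nu(f^2)]$. Hoeffding's inequality and a union bound over the restrictions to the $2m$ sample points give, for $x\ge8$,
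\[
\Pr(mZ^2>x)\le\sum_{\cH}4e^{s(\cH)}e^{-s(\cH)x/4}\le4e^{2-x/4}.
\]
The last step uses $s(\cH)\ge\log(2L+2)\ge1$. Hence $\E Z^2\le C/m$. Let $\E'$ denote expectation over the $v_t'$. By Cauchy--Schwarz,
\[
|\mu(f)-\nu(f)|\le\E'|\nu'(f)-\nu(f)|\le(\E'Z^2)^{1/2}\sqrt{s(\cH)[\mu(f^2)+\nu(f^2)]}.
\]
So $\Delta^2\le\E'Z^2$, and $\E\Delta^2\le C/m$.

For \eqref{eq:corr}, use $z=z^--z^+$, and compare both $\mu(hy^\omega)$ and $\mu(h\wh y^\omega)$ with $\nu(hy^\omega)$. For \eqref{eq:pure}, note that $\one_Sy^\omega=0$. So \eqref{eq:delta} gives $\mu(\one_S\wh y^\omega)\le\wh\Delta\sqrt{s(\cH)\mu(\one_S\wh y^\omega)}$.
\end{proof}

\subsection{The Dimension-Free Bound}

Pairs with $\rho(j,k)=0$ contribute no error, so assume $\rho(j,k)>0$. Let $\cR$ be the set of dyadic numbers in $[\rho(j,k)/2,\,2m\rho(j,k)]$. It has at most $L+3$ elements. For an anchor $i$, let $\rho_+$ and $\rho_-$ be the larger and the smaller of $\rho(i,j)$ and $\rho(i,k)$. Define
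\[
\psi(i)=\sum_{r\in\cR}\bigl(K_r(j,i)-K_r(k,i)\bigr).
\]
Every summand has sign $y(i)$. We claim that
\begin{equation}\label{eq:margin}
\gamma(i)\le\frac1m+11\,\psi(i)\,y(i).
\end{equation}
If $\rho_+>m\rho(j,k)$, then $\gamma(i)\le\rho(j,k)/\rho_+<1/m$. Otherwise, since $\rho_+\ge\rho(j,k)/2$, some $r\in\cR$ satisfies $r/2<\rho_+\le r$. Its summand has absolute value at least $e^{-1}(\rho_+^2-\rho_-^2)/r^2\ge\gamma(i)/(4e)$. This proves \eqref{eq:margin}.

Where $y\ne0$ we have $\one\{\wh y\ne y\}\le y(y-\wh y)$, and where $y=0$ we have $\gamma=\psi=0$. Therefore
\begin{equation}\label{eq:regret}
\mu(\gamma\one\{\wh y\ne y\})\le\frac1m+11\sum_{r\in\cR}\Bigl(\bigl|\mu\bigl(K_r(j,\cdot)(y-\wh y)\bigr)\bigr|+\bigl|\mu\bigl(K_r(k,\cdot)(y-\wh y)\bigr)\bigr|\Bigr).
\end{equation}

Fix $t\le L+3$, and let $r$ be the $t$th smallest element of $\cR$. If there is no such element, the corresponding term is zero. Let $f_N\in\cF_N$ be a best approximation to $K_r(j,\cdot)$, and put $h_N=f_N-f_{N/2}\in\cH_N$. Since $f_m=\sum_Nh_N$, inequality \eqref{eq:corr} gives
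\[
\bigl|\mu\bigl(K_r(j,\cdot)(y-\wh y)\bigr)\bigr|\le2\alpha_m(j)+2(\Delta+\wh\Delta)\sum_N\sqrt{C_1NL^2\,[\mu(h_N^2)+\nu(h_N^2)]}.
\]
The function $h_N$ depends only on $j$, $k$ and the first stage. So Lemma~\ref{lem:key} gives $\E\nu(h_N^2)=\E\mu(h_N^2)\le CL^2/N$. By Cauchy--Schwarz and Lemma~\ref{lem:fit}, each of the $L+1$ values of $N$ contributes at most $CL^2/\sqrt m$ in expectation. Also $\E\alpha_m(j)\le CL/\sqrt m$. The left side thus has mean at most $CL^3/\sqrt m$.

The same holds for $k$. Summing over $t$ in \eqref{eq:regret} gives $\E\err(\wh X)\le CL^4/\sqrt m$.

\subsection{The Bound in Dimension $d$}

Keep the notation $\cR$ and $\rho_\pm$. Triplets with $\gamma<1/m$ contribute at most $1/m$. All others have $\rho_+\le m\rho(j,k)$, and we split them into two kinds.

\paragraph{Anchors with $\rho_-\le\rho(j,k)/10$.}
By symmetry, suppose that $\rho(i,k)\le\rho(j,k)/10$. Let $a$ be nearest to $k$ among $a_1,\dots,a_m$. The event $\rho(i,k)<\rho(a,k)$ has probability at most $1/(m+1)$. Outside it, $\rho(a,k)\le\rho(j,k)/10$, and $i$ lies in the closed ball $S$ of $a$ with radius $\rho(j,k)/5$. This ball does not depend on $i$, and $y=-1$ on it. By \eqref{eq:pure} for $\cS_1$, these triplets contribute at most $Cd^2L/m$.

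\paragraph{Anchors with $\rho(j,k)/10<\rho_-\le\rho_+\le m\rho(j,k)$.}
The functions $D_a=\rho(a,\cdot)^2$ lie in a space of dimension at most $d+2$, spanned by $1$, the coordinates of $x_i$, and $\|x_i\|^2$. Say that \emph{$j$ is spanned near $k$} if $D_j=\sum_ac_aD_a$ with at most $d+2$ terms, where $|c_a|\le1$, $a\in\{a_1,\dots,a_m\}$ and $\rho(a,k)\le2\rho(j,k)$.

Fix $k$ and a nonempty shell $Y=\{i:2^z\le\rho(i,k)<2^{z+1}\}$, with $z\in\mathbb Z$. Suppose that $j$ and exactly $N'$ of the $a_t$ lie in $Y$. These $N'+1$ items are exchangeable. Among their functions $D$, choose a basis of the span with maximal volume, breaking ties uniformly at random. By Cramer's rule, the basis expresses the other functions with coefficients in $[-1,1]$. (It is a barycentric spanner in the sense of \cite{ak}.) It includes the entry belonging to $j$ with probability at most $(d+2)/(N'+1)$. By \eqref{eq:binom},
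\[
\Pr(j\in Y\text{ and $j$ is not spanned near }k\mid k)\le(d+2)/m .
\]
This event does not involve $i$. Given $i$ and $k$, a triplet of the present kind has $j$ in one of $O(L)$ shells. Hence, at a cost of $CdL/m$, we may assume that $j$ is spanned near $k$ and, symmetrically, that $k$ is spanned near $j$.

Fix such a pair, a scale $r\in\cR$, a dyadic $\eta\in[1/m,1]$ and a sign $\omega$. Let
\[
J=\{i:\ r/2<\rho_+\le r,\ \ \eta\le\gamma(i)<2\eta,\ \ y(i)=\omega\}.
\]
These $O(L^2)$ sets cover all remaining anchors. We construct a set $S$ of the form \eqref{eq:S} with $J\subseteq S\subseteq\{y=\omega\}$.

Write $\omega(D_k-D_j)=\sum_ac_aD_a$, with at least one and at most $d'$ terms and with $|c_a|\le1$. Since $\rho(j,k)\le2r$, each landmark in this sum is within $5r$ of every item of $J$, and any two of them are within $10r$ of each other. Let $O$ be the closed ball of radius $5r$ of one of them. Then $J\subseteq O$, and $D_a\le225r^2$ on $O$ for every term. Put
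\[
\theta=\frac{\eta r^2}{8d'},\qquad Z(i)=\sum_a\sign(c_a)\bigl\lfloor|c_a|D_a(i)/\theta\bigr\rfloor,\qquad S=\{i\in O:Z(i)>d'\}.
\]
On $O$, each floor is a sum of at most $225r^2/\theta=1800d'/\eta$ indicators of complements of balls of $a$. So $\one_S\in\cS_\eta$.

We have $|\theta Z-\omega(D_k-D_j)|\le d'\theta$, and therefore $y=\omega$ on $S$. On $J$,
\[
\omega(D_k-D_j)=\rho_+^2-\rho_-^2\ge\gamma\rho_+^2>\eta r^2/4=2d'\theta,
\]
so $J\subseteq S$. By \eqref{eq:pure},
\[
\mu(\gamma\one_J\one\{\wh y\ne y\})\le2\eta\,s(\cS_\eta)\,\wh\Delta^2=2C_1d^2L\,\wh\Delta^2 .
\]
Summing over the sets $J$ and using Lemma~\ref{lem:fit} gives $\E\err(\wh X)\le Cd^2L^3/m$. Since $\ell/8<m\le\ell/4$, both bounds of Theorem~\ref{thm:main} follow.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In both parts we average over a random configuration, so we may take the method to be deterministic.

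\subsection{High Dimension}

Let $C_0$ be a large integer. It suffices to treat $d=C_0\ell$ and $n\ge C_0d$. Draw the $x_i$ independently and uniformly from the unit sphere. Let a query of $a$ reveal $x_a$ and all inner products $\langle x_a,x_i\rangle$, which determine the distances from $a$. Let $P$ be the orthogonal projection onto the span of the queried points, and put $\tau=d^{-1/2}$. Note that $y_{jk}(i)=\sign\langle x_i,x_j-x_k\rangle$.

For distinct $i,j,k$, the variable $\langle x_i,x_j-x_k\rangle$ has second moment $2/d$ and fourth moment at most $48/d^2$. By the Paley--Zygmund inequality, its absolute value is at least $\tau$ with probability at least $1/48$.

Let $\Sigma=\frac1n\sum_ix_ix_i^\top$, so that $\E\|\Sigma-I/d\|_F^2\le1/n$. Since $P$ has rank at most $\ell$, independent uniform $i,j$ satisfy
\[
\E\langle Px_i,x_j\rangle^2=\E\|P\Sigma P\|_F^2\le\frac{2\ell}{d^2}+\frac2n .
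\]
By Markov's inequality, $|\langle Px_i,x_j-x_k\rangle|>\tau/3$ has probability at most $72(\ell/d+d/n)\le144/C_0$. So for large $C_0$, with probability at least $1/100$, the indices $i,j,k$ are distinct, $i$ is not queried, and
\begin{equation}\label{eq:event}
|\langle x_i,x_j-x_k\rangle|\ge\tau,\qquad|\langle Px_i,x_j-x_k\rangle|\le\tau/3 .
\end{equation}

Fix $i$ and a sequence of queries that avoids $i$, with projection $P$. Replacing $x_i$ by $2Px_i-x_i$ is a measure-preserving involution of the space of configurations. It changes none of the answers to these queries. So it preserves the event that the method makes this sequence of queries, and on that event it preserves the output.

Under \eqref{eq:event}, the replacement reverses the sign of $\langle x_i,x_j-x_k\rangle$, whose absolute value is at least $\tau/3$ both before and after. Distances are at most $2$, so both margins are at least $(\rho_+^2-\rho_-^2)/8\ge\tau/12$. The prediction is wrong for at least one of the two configurations. Hence $2\,\E\err(\wh y)\ge\tau/1200$, which proves (a).

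\subsection{The Plane}

We place groups of items very close to the bisector of two points. The side on which a group lies will be visible only in that group's own ranking. For this, the heights of the groups must avoid near-ties.

For an integer $s\ge0$ with base-$17$ digits $s_0,s_1,\dots$, define
\[
\chi(s)=\sum_{t\ge0}17^{-t-1}\,(3s_t^2\bmod17)\in[0,1].
\]
We claim that for $1\le u\le s$,
\begin{equation}\label{eq:ap}
|\chi(s+u)+\chi(s-u)-2\chi(s)|\ge\frac1{17u}.
\end{equation}
Write $u=17^vu'$ with $17\nmid u'$. The digits of $s-u$, $s$ and $s+u$ agree below position $v$. Position $v$ contributes $17^{-v-1}$ times an integer congruent to $6u'^2$ modulo $17$. Now $6$ is a quadratic nonresidue modulo $17$, while $\pm1$ and $\pm2$ are residues. So this integer has absolute value at least $3$. The later positions contribute at most $\sum_{t>v}32\cdot17^{-t-1}=2\cdot17^{-v-1}$ in absolute value. This proves \eqref{eq:ap}.

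Let $M=2\ell$ and $w=1/(4M)$. For $0\le s<M$, put $h_s=1+w(s+\chi(s)/10)\in[1,5/4]$, and let the $\xi_s$ be independent uniform signs. Group $s$ consists of $\lfloor n/(3M)\rfloor\ge n/(6M)$ items at $(\xi_sw/25,\,h_s)$. Split the remaining items as evenly as possible between the \emph{poles} $(\pm1,0)$. Each pole receives at least $n/4$ items.

The squared distance from a pole to group $s$ is $h_s^2+(1\pm w/25)^2<3$, while the squared distance to the other pole is $4$. Consecutive values of $h_s^2$ differ by at least $1.8w$, which exceeds $4w/25$. So the ranking of a pole does not depend on the signs.

In the ranking of group $s$, all groups come before both poles. For $t\ne t'$,
\[
|(h_t-h_s)^2-(h_{t'}-h_s)^2|=|h_t-h_{t'}|\,|h_t+h_{t'}-2h_s|>w^2/100 .
\]
Indeed, if $t+t'\ne2s$, the two factors are at least $0.9w$ and $0.8w$. If $\{t,t'\}=\{s-u,s+u\}$, they are at least $1.9uw$ and $w/(170u)$, by \eqref{eq:ap}. The horizontal coordinates add between $0$ and $4w^2/625<w^2/100$ to each squared distance. So the order of the groups does not depend on the signs, and the ranking of group $s$ reveals only $\xi_s$.

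After $\ell$ queries, at least $M/2$ signs are still uniform given the answers. Take $i$ in one of the corresponding groups, $j$ at $(1,0)$ and $k$ at $(-1,0)$. There are at least $n^3/192$ such triplets. Each has label $\xi_s$, where $s$ is the group of $i$, and so is misordered with conditional probability at least $1/2$. Each has margin at least $(4w/25)/6=1/(300\ell)$. This proves (b).\qed

\section{Proof of Theorem~\ref{thm:fast}}\label{app:fast}

Fix $j,k$ with $\rho(j,k)>0$. When $i\sim\mu$, the points $w_1,\dots,w_m$ are independent with law $\mu$, and $t^*$ is independent of them. Put $\delta_t=y(w_t)-\pi_t\in[-2,2]$. If $y(i)\ne0$, the conditional probability of a mistake is $y(i)\delta_{t^*}/2$. By \eqref{eq:margin}, the expected error for this pair is at most
\[
\frac1m+\frac{11}2\,\E\Bigl[\frac1m\sum_t\psi(w_t)\delta_t\Bigr]\le\frac1m+11\sum_{r\in\cR}\E\|z_r\|,
\qquad z_r=\frac1m\sum_t\delta_t\phi_r(w_t).
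\]

Let $\zeta$ be the value of \eqref{eq:lp} at the feasible point $(y(w_t))_t$. Swap $w_t$ and $v_t$ at random, and apply Hoeffding's inequality to the at most $m(2m+1)$ restrictions of balls. This gives $\E\zeta\le C\sqrt{L/m}$. By optimality of $\pi$, every ball $S$ of every $a_s$ satisfies $|\frac1m\sum_t\delta_t\one_S(w_t)|\le2\zeta$. The function $K_r(a_s,\cdot)$ is an average of indicators of such balls. Hence $|\langle z_r,\phi_r(a_s)\rangle|\le2\zeta$ for all $s$.

Now put
\[
\Gamma_r=\sup_{\|\theta\|\le1}\frac1m\sum_t\bigl(|\langle\theta,\phi_r(w_t)\rangle|-|\langle\theta,\phi_r(a_t)\rangle|\bigr).
\]
Let $\varepsilon_t$ be independent uniform signs. The contraction principle \cite{lt} gives $\E\sup_{b\in B}\sum_t\varepsilon_t|b_t|\le\E\sup_{b\in B}\sum_t\varepsilon_tb_t$ for bounded $B\subset\R^m$. Swapping $w_t$ and $a_t$ at random and applying it, we get
\[
\E\Gamma_r\le\frac2m\,\E\Bigl\|\sum_t\varepsilon_t\phi_r(w_t)\Bigr\|\le\frac2{\sqrt m}.
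\]
Since $\|z_r\|\le2$,
\[
\|z_r\|^2\le\frac2m\sum_t|\langle z_r,\phi_r(w_t)\rangle|\le4\zeta+4\Gamma_r .
\]
So $\E\|z_r\|\le C(L/m)^{1/4}$. Summing over the at most $L+3$ scales in $\cR$ and averaging over $j,k$ completes the proof.\qed

\end{document}
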